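# Triangular Matrix Multiplication via Two Half-Size Blocks, and a Separation from Symmetric Multiplication for ω > 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, over every field, the product of an $n\times n$ triangular matrix with a general matrix is a degeneration of two general products whose left factors have about half the size. Its border rank is therefore at most four times that of a half-size square product, plus $O(n^2)$. This is asymptotically optimal among *one-sided* reductions, which do not mix or split the columns of the general operand, when a product of volume $V$ is charged $V^{\omega/3}$. In characteristic zero, no such reduction saves a constant factor for symmetric or skew-symmetric matrices. We then allow all algorithms and measure cost by asymptotic rank. If $\omega>2$, symmetric and skew-symmetric multiplication cost a constant factor more than triangular multiplication. If $\omega=9/4$, as recently announced, the triangular cost relative to a general product lies between $2/\sqrt{3\pi}\approx0.651$ and $1/\sqrt2\approx0.707$, and the other two are at least $1/\sqrt2$, up to $o(1)$.

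## 1. Introduction

Triangular factors and causal masks lead to the BLAS routine TRMM, while covariance matrices and Hessians lead to SYMM. In both cases one operand has about half as many free entries as a general matrix. For a matrix–vector product, either structure halves the number of multiplications [1]. For a matrix–matrix product the optimal algorithms are far from the classical one, and the value of structure is much less clear.

The exponent $\omega$ of general multiplication has fallen from Strassen's bound $\log_2 7$ [2] to $\omega\le9/4$ [3], valid over every field [4]. OpenAI announced a matching lower bound in November 2026; see the account in [5]. We state that lower bound as a hypothesis wherever we use it. Structured products have the same exponent, so the question concerns their constant factor $\gamma$.

For triangular times general, block recursion gives $\gamma=2/(2^\omega-4)$ [6]. Khoruzhii, Gelß and Pokutta [7] used flip graph search to catalog schemes for fifteen formats. Improving on [8], they obtained $22/(4^\omega-12)$, which is $22/37$ at Strassen's exponent. At exponent $9/4$ both formulas exceed $2$, so ignoring the zeros is better. Smaller constants are known for Gram matrices [9, 10], but they use the equality of the two factors. From below, Schönhage's theorem on partial matrix multiplication [11] (see also [12]) gives $2^{-\omega/3}$.

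We study these constants at the true exponent. First, we replace recursion by a single approximate identity, which folds a triangular matrix onto two general blocks. Second, we solve the optimization problem over one-sided reductions for triangular matrices, and in characteristic zero for symmetric and skew-symmetric matrices. Third, we bound the constants for unrestricted algorithms, in asymptotic rank. The absence of progress on symmetric multiplication was tentatively attributed in [7] to limited search. We prove that for $\omega>2$ it cannot become as cheap as triangular multiplication. We do not determine the unrestricted constants exactly.

Section 2 recalls the tools, and Section 3 states the theorems. Section 4 constructs the folding, and Section 5 treats one-sided reductions. Section 6 proves the lower bounds, which Section 7 combines and compares with earlier work. Section 8 lists what remains open.

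## 2. Degenerations and Spectral Points

Fix a field $\mathbb F$. A tensor is a trilinear form in three groups of variables $a,x,y$. Matrix multiplication is
$$\langle n_1,n_2,n_3\rangle=\sum_{i\le n_1,\ j\le n_2,\ l\le n_3}a_{ij}\,x_{il}\,y_{jl},$$
and $\langle r\rangle$ denotes $r$ independent scalar products.

We write $T\unlhd S$, and call $T$ a *degeneration* of $S$, if linear substitutions over $\mathbb F(\varepsilon)$ in the three groups turn $S$ into $T+O(\varepsilon)$ [13]. The border rank $\underline R(T)$ is the least $r$ with $T\unlhd\langle r\rangle$. The asymptotic rank is $\widetilde R(T)=\lim_N R(T^{\otimes N})^{1/N}$, where $R$ is tensor rank. It satisfies $\widetilde R(\langle n,n,n\rangle)=n^\omega$.

A *spectral point* is a nonnegative function $\phi$ on tensors that is additive under $\oplus$, multiplicative under $\otimes$ and monotone under $\unlhd$, with $\phi(\langle1\rangle)=1$. In particular $\phi(S+T)\le\phi(S)+\phi(T)$. We use three known facts, each valid over every field.

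**(F1) Duality** [14]. We have $\widetilde R(T)=\max_\phi\phi(T)$. Each $\phi$ has exponents $\alpha,\beta,\nu\in[0,1]$ such that
$$\phi(\langle n_1,n_2,n_3\rangle)=n_1^\alpha n_2^\beta n_3^\nu .$$
The maximum of $\alpha+\beta+\nu$ is $\omega$. We put $t=\alpha+\beta$.

**(F2) Separation** ([3]; [4, Propositions 3.2 and 3.5]). Suppose $T_1,\dots,T_K$ have disjoint $a$-variables and disjoint $x$-variables. Then
$$\Big(\bigoplus_c T_c\Big)\otimes\langle K,1,1\rangle\unlhd\Big(\sum_c T_c\Big)\otimes\langle2K-1\rangle .$$
Consequently $\phi(\sum_c T_c)\ge\frac12K^{\alpha-1}\sum_c\phi(T_c)$.

**(F3) Rectangular products** ([15]; [4, Theorem 1.2]). For real $k\ge1/2$, the exponent of $\langle n,n^k,n\rangle$ and of its permutations is at most $1+k+1/(4k)$. Hence each $p\in\{\alpha,\beta,\nu\}$ satisfies
$$\alpha+\beta+\nu+(k-1)p\le1+k+\frac1{4k}.\tag{1}$$

## 3. Structured Products and Their Constants

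A *mask* is a finite set $G$ of matrix positions. Its matrix–vector tensor is $T_G=\sum_{(i,j)\in G}a_{ij}x_iy_j$. We will work with
$$U_n=\sum_{1\le i\le j\le n}a_{ij}x_iy_j,\qquad S_n^\pm=\sum_i a_{ii}x_iy_i+\sum_{i<j}a_{ij}(x_iy_j\pm x_jy_i).$$

Following [7], the letters $\mathtt g,\mathtt u,\mathtt s,\mathtt k$ stand for general, upper-triangular, symmetric and skew-symmetric operands. Thus
$$T_{\mathtt{ug}}(n)=U_n\otimes\langle1,1,n\rangle,\qquad T_{\mathtt{sg}}(n)=S_n^+\otimes\langle1,1,n\rangle .$$
The tensor $T_{\mathtt{kg}}(n)$ arises in the same way from $S_n^-$ with all $a_{ii}=0$, and $T_{\mathtt{uu}}(n)$ multiplies two upper-triangular matrices.

**Theorem 1.** *Let $n\ge2$, $h=\lfloor n/2\rfloor$ and $h'=\lceil n/2\rceil$. Over every field and for every $m$,*
$$U_n\otimes\langle1,1,m\rangle\ \unlhd\ \langle h,h',m\rangle\oplus\langle h',h+1,m\rangle,\tag{2}$$
$$T_{\mathtt{uu}}(n)\ \unlhd\ \langle h,h,h\rangle\oplus\langle h',h',h'\rangle\oplus\langle n^2\rangle.\tag{3}$$

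The two left factors in (2) have $n(n+1)/2$ entries in total, exactly as many as the triangle.

A *one-sided reduction* for a space $\mathcal A$ of $n\times n$ matrices is an identity
$$\sum_l E_l\,P_l(A)\,F_l=A+O(\varepsilon)\qquad(A\in\mathcal A).\tag{4}$$
Here $E_l,F_l$ are fixed matrices over $\mathbb F(\varepsilon)$, and $P_l(A)$ is a $u_l\times v_l$ matrix over $\mathbb F(\varepsilon)$ depending linearly on $A$. The number of terms is arbitrary. Such an identity computes $AB$ by calls to $\langle u_l,v_l,m\rangle$.

Its *$\tau$-cost* is $\sum_l(u_lv_l/n^2)^\tau$. For $\tau=\omega/3$, this is the cost relative to one general product when $\langle n_1,n_2,n_3\rangle$ is charged $(n_1n_2n_3)^{\omega/3}$. Note that $2/3\le\omega/3\le3/4$.

**Theorem 2.**

*(a) Over every field and for $1/2\le\tau\le1$, the least $\tau$-cost of a one-sided reduction for upper-triangular matrices is $2^{1-2\tau}+O(1/n)$.*

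*(b) In characteristic zero and for $1/2\le\tau\le3/4$, the least $\tau$-cost of a one-sided reduction for symmetric matrices, or for skew-symmetric matrices, lies in $[1-5/n,\,1]$.*

For unrestricted algorithms we define
$$\gamma_{\mathtt{ab}}(n)=\widetilde R(T_{\mathtt{ab}}(n))/n^\omega .$$
This is the ratio studied in [7], with asymptotic rank as the cost of both the structured and the general product.

**Theorem 3.** *Fix any field.*

*(a) If $\omega>2$, there is a constant $c>1$ such that for all large $n$,*
$$\min\{\gamma_{\mathtt{sg}}(n),\gamma_{\mathtt{kg}}(n)\}\ \ge\ c\,\gamma_{\mathtt{ug}}(n).$$

*(b) If $\omega=9/4$, one may take $c=1.0015$, and*
$$\frac2{\sqrt{3\pi}}\le\gamma_{\mathtt{ug}}(n)\le\frac1{\sqrt2}+o(1),\qquad \min\{\gamma_{\mathtt{sg}}(n),\gamma_{\mathtt{kg}}(n)\}\ge\frac1{\sqrt2}-o(1).$$

The hypothesis in (a) is necessary. For $n\ge2$ each of the three products has $n^2$ linearly independent outputs, so all three ratios equal $1$ if $\omega=2$.

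**Table 1. Relative costs as $n\to\infty$, assuming $\omega=9/4$.**

| | $\mathtt{ug}$ | $\mathtt{sg}$, $\mathtt{kg}$ |
|---|---|---|
| Optimal one-sided reduction | $1/\sqrt2$ | $1$ (characteristic 0) |
| Asymptotic rank, upper bound | $1/\sqrt2$ | $1$ (trivial) |
| Asymptotic rank, lower bound | $2/\sqrt{3\pi}$ | $1/\sqrt2$ |

## 4. Folding a Triangle

The construction has two steps. We find a family of matrices that can be applied with two half-size products and whose upper triangle is arbitrary. We then scale away everything below the triangle.

The family is a variant of the centrosymmetric matrices, whose splitting into two blocks is classical [16]. Our variant avoids division by $2$. A similar dimension count underlies the Padua points [17], where two grids interpolate polynomials of bounded total degree.

Let $I,J\subset\mathbb Z$ be finite sets closed under negation. Let $P$ be a matrix indexed by the positive elements of $I$ and $J$, and $Q$ a matrix indexed by their nonnegative elements. Define an $I\times J$ matrix $X=X(P,Q)$ by
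$$X_{\rho,\sigma}=[\sigma\ge0]\,Q_{|\rho|,|\sigma|}-[\rho<0]\operatorname{sgn}(\sigma)\,P_{|\rho|,|\sigma|}.$$
Brackets denote indicators, and terms with zero coefficient are omitted. For $r,s>0$ this reads
$$\begin{pmatrix}X_{-r,-s}&X_{-r,s}\\X_{r,-s}&X_{r,s}\end{pmatrix}=\begin{pmatrix}P_{rs}&Q_{rs}-P_{rs}\\0&Q_{rs}\end{pmatrix}.\tag{5}$$

For a matrix $B$ with rows indexed by $J$, put $B^+_s=B_s$ for $s\ge0$ and $B^-_s=B_{-s}-B_s$ for $s>0$. Then
$$(XB)_\rho=(QB^+)_{|\rho|}+[\rho<0]\,(PB^-)_{|\rho|}.\tag{6}$$
So multiplying by $X$ takes one product with $P$ and one with $Q$.

**Lemma 4.** *Let $A$ be an $I\times J$ matrix supported on the positions $\rho<\sigma$. There are $P,Q$, linear in $A$ with coefficients in $\mathbb Z[\varepsilon]$, such that*
$$\varepsilon^{\rho-\sigma}X(P,Q)_{\rho,\sigma}=A_{\rho,\sigma}+O(\varepsilon)\quad\text{for all }\rho,\sigma .$$

*Proof.* For $\rho<\sigma$ put $Y_{\rho,\sigma}=\varepsilon^{\sigma-\rho}A_{\rho,\sigma}$. Define $P$ and $Q$ as follows.

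| Case | $P_{rs}$ | $Q_{rs}$ |
|---|---|---|
| $0<r<s$ | $Y_{r,s}-Y_{-r,s}$ | $Y_{r,s}$ |
| $0<s<r$ | $Y_{-r,-s}$ | $Y_{-r,-s}+Y_{-r,s}$ |
| $0<r=s$ | $0$ | $Y_{-r,r}$ |
| exactly one of $r,s$ is $0$ | not present | $Y_{-r,s}$ |
| $r=s=0$ | not present | $0$ |

By the definition of $X$, we have $X_{\rho,\sigma}=Y_{\rho,\sigma}$ whenever $\rho<\sigma$. At these positions the claim holds exactly. Every entry of $P$ and $Q$ is divisible by $\varepsilon$. Hence $\varepsilon^{\rho-\sigma}X_{\rho,\sigma}=O(\varepsilon)$ whenever $\rho\ge\sigma$. ∎

*Proof of Theorem 1.* For (2), label row $i$ by $\rho=2i-n-1$ and column $j$ by $\sigma=2j-n$. Add a zero column $j=0$ to $A$ and a zero row $j=0$ to $B$. Both label sets are now closed under negation, and $\rho<\sigma$ is equivalent to $i\le j$.

The matrices $P$ and $Q$ have sizes $h\times h'$ and $h'\times(h+1)$. Lemma 4 gives
$$\operatorname{diag}(\varepsilon^\rho)\,X\,\operatorname{diag}(\varepsilon^{-\sigma})\,B=AB+O(\varepsilon),$$
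and (6) evaluates the left side with the two products in (2).

For (3), use the labels $2i-n-1$ for both rows and columns. Then $P$ and $Q$ are square, of sizes $h$ and $h'$. When both are identity matrices, (6) returns $B$. Thus $X(P,Q)$ is conjugate to $\operatorname{diag}(P,Q)$ by the fixed change of basis $B\mapsto(B^-,B^+)$.

Including the scaling, we obtain one invertible matrix $Z$ over $\mathbb F(\varepsilon)$ with
$$Z\operatorname{diag}\big(P(A),Q(A)\big)Z^{-1}=A+O(\varepsilon)\tag{7}$$
for every strictly upper-triangular $A$. Multiplying two instances of (7) recovers $AB+O(\varepsilon)$ from $P(A)P(B)$ and $Q(A)Q(B)$. Exactly $n^2$ terms of $T_{\mathtt{uu}}(n)$ involve a diagonal entry of $A$ or $B$, and we compute these directly. ∎

Since (7) is a similarity, it also reduces inversion of a unit triangular matrix to two half-size inversions, up to $O(\varepsilon)$.

## 5. Optimal One-Sided Reductions

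The lower bounds in Theorem 2 come from the fact that a large call spends part of its dimension outside $\mathcal A$.

For a subspace $L\subset\mathbb F(\varepsilon)^N$, let $\overline L\subset\mathbb F^N$ consist of the values at $\varepsilon=0$ of those vectors in $L$ that have no pole there. This standard limit operation preserves dimensions, inclusions and tensor products.

Given (4), let $W_l$ be the column space of $E_l$ and $V_l$ the row space of $F_l$. Put $L_l=W_l\otimes V_l$. For a lower bound we may replace $u_l,v_l$ by $\dim W_l,\dim V_l\le n$. Set $s_l=u_lv_l/n^2$ and order the terms so that $s_1\ge s_2\ge\cdots$, adding zero terms if needed.

The limit of $\sum_lL_l$ contains $\mathcal A$. It also contains the limit of $L'=L_1+\dots+L_k$ for every $k$. Comparing dimensions gives
$$\dim\mathcal A-\dim(\mathcal A\cap\overline{L'})\ \le\ n^2\sum_{l>k}s_l .\tag{8}$$

*Proof of Theorem 2(a).* The reduction in Section 4 is one-sided, which gives the upper bound.

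By (8) with $k=0$, we have $\sum_l s_l\ge1/2$. If $s_1\le1/4$, it follows that
$$\sum_l s_l^\tau\ge4^{1-\tau}\sum_l s_l\ge2^{1-2\tau}.$$

Otherwise write $u=u_1$, $v=v_1$ and $g=\sqrt{uv}>n/2$. Then $u+v>n$. Order matrix positions lexicographically. The nonzero elements of a subspace have as many distinct leading positions as its dimension.

For $\overline{L_1}=\overline{W_1}\otimes\overline{V_1}$, these positions form a product of $u$ rows and $v$ columns. So $\dim(\mathcal A\cap\overline{L_1})$ is at most the number of triangle positions in such a product. That number is largest for the first $u$ rows and the last $v$ columns, which miss two disjoint triangles with sides $n-u$ and $n-v$.

Put $z=(u+v)/2\ge g$. By (8) with $k=1$,
$$n^2\sum_{l>1}s_l\ \ge\ \frac{(n-u)^2+(n-v)^2}2=(n-z)^2+z^2-g^2\ \ge\ (n-g)^2 .$$
The last step uses that $(n-z)^2+z^2$ increases for $z\ge n/2$. Since $\tau\le1\le2\tau$,
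$$\sum_l s_l^\tau\ge(g/n)^{2\tau}+(1-g/n)^{2\tau}\ge2^{1-2\tau}.\qquad∎$$

For symmetric matrices, any two calls together waste about half of their dimension.

**Lemma 5.** *In characteristic zero, let $\mathcal A$ be the space of symmetric or of skew-symmetric matrices, and let $L'=W_1\otimes V_1+W_2\otimes V_2$. Then*
$$\dim(\mathcal A\cap\overline{L'})\le\tfrac12\dim L'+2n .$$

*Proof.* Only finitely many coefficients are involved, so we may assume $\mathbb F=\mathbb C$. Give $\varepsilon$ a small nonzero value. Let $\Pi$ be the orthogonal projection of $\mathbb C^n\otimes\mathbb C^n$ onto the resulting space $L'$. Let $\Theta$ exchange the two tensor factors.

By the normal form for two subspaces [18], $\mathbb C^n$ is an orthogonal sum of spaces $\mathcal E_i$ of dimension at most $2$, along which both $W_1$ and $W_2$ split. Choose spaces $\mathcal F_j$ in the same way for $V_1,V_2$. Write $e_i,f_j$ for the corresponding orthogonal projections.

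Then $L'$ has an orthonormal basis consisting of at most four vectors from each $\mathcal E_i\otimes\mathcal F_j$. Such a vector $w$ satisfies
$$|\langle w,\Theta w\rangle|=|\langle w,(e_if_j\otimes f_je_i)\Theta w\rangle|\le\|e_if_j\|^2\le\operatorname{tr}(e_if_j).$$
Summing over the basis gives
$$|\operatorname{tr}(\Pi\Theta)|\le4\sum_{i,j}\operatorname{tr}(e_if_j)=4n .$$

As $\varepsilon\to0$, the projection $\Pi$ converges to the projection $\overline\Pi$ onto $\overline{L'}$, so the same bound holds for $\overline\Pi$. The projection onto $\mathcal A$ is $(1\pm\Theta)/2$. Therefore
$$\dim(\mathcal A\cap\overline{L'})\le\operatorname{tr}\big(\overline\Pi\,(1\pm\Theta)/2\big)\le\tfrac12\dim L'+2n.\qquad∎$$

*Proof of Theorem 2(b).* A single general call has cost $1$. For the lower bound, assume $n>5$. Lemma 5, inequality (8) with $k=2$, and $\dim\mathcal A\ge(n^2-n)/2$ give
$$s_1+s_2+2\sum_{l>2}s_l\ \ge\ 1-5/n .\tag{9}$$

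We claim that the left side is at most $(\sum_l s_l^{3/4})^{4/3}$. This function is concave and homogeneous, hence superadditive. A decreasing nonnegative sequence is a nonnegative combination of sequences consisting of $k$ ones followed by zeros, so it suffices to check those.

For $k=1$ there is equality. For $k\ge2$ we need $2k-2\le k^{4/3}$. This is clear for $k\ge8$. For $k=2,\dots,7$ the right side exceeds $2.5,\ 4.3,\ 6.3,\ 8.5,\ 10.9,\ 13.3$, respectively. The claim follows.

Since $\tau\le3/4$, we have $(\sum_l s_l^{3/4})^{4/3}\le(\sum_l s_l^\tau)^{1/\tau}$. Hence the $\tau$-cost is at least $(1-5/n)^\tau\ge1-5/n$. ∎

## 6. Lower Bounds at Spectral Points

Throughout this section $\phi$ is an arbitrary spectral point. We begin with a bound for masks, which sharpens Schönhage's approach [11] by means of (F2).

**Lemma 6.** *If a nonempty mask $G$ has at most $d_r$ entries per row and at most $d_c$ entries per column, then*
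$$\phi(T_G)\ge\tfrac18\,|G|\,d_c^{\alpha-1}d_r^{\beta-1}.$$

*Proof.* We may take $d_r,d_c$ to be the actual maxima. Color the rows independently and uniformly with $K=2d_c$ colors. Keep an entry if no other entry in its column has the same row color. Each entry survives with probability at least $1/2$, so some coloring keeps at least $|G|/2$ entries.

Let $T_c$ be the tensor of the surviving entries of color $c$. Its nonempty rows use disjoint columns. If their lengths are $d_i$, then $T_c=\bigoplus_i\langle1,d_i,1\rangle$, and
$$\phi(T_c)=\sum_i d_i^\beta\ge d_r^{\beta-1}\sum_i d_i .$$
Different colors share only $y$-variables. Apply (F2) and use $K^{\alpha-1}\ge d_c^{\alpha-1}/2$. ∎

In the Appendix we apply Lemma 6 to tensor powers of $U_n$ and obtain
$$\phi(U_n)\ge\frac2{\sqrt{3\pi}}\,n^{3/2}\qquad\text{if }\alpha=\beta=3/4 .\tag{10}$$

A symmetric matrix is not a mask, because its variables repeat. We remove the repetitions by the hashing technique of Coppersmith and Winograd [19].

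**Lemma 7.** *For $n\ge2$, we have $\phi(S_n^\pm)\ge2(n/2)^t$.*

*Proof.* The power $(S_n^\pm)^{\otimes N}$ has one term $\pm a\,x_iy_j$ for each pair $i,j\in\{1,\dots,n\}^N$. A variable $a$ occurs at no more than $2^N$ pairs, obtained from each other by exchanging $i_s$ and $j_s$ in some coordinates $s$. Different occurrences have different $i$.

Choose a prime $q$ with $2^{N+1}<q<2^{N+2}$. By [20], there is a set $D\subset\mathbb Z_q$ of size $q^{1-o(1)}$ in which $d+d'=2d''$ forces $d=d'$. Choose $b$, $b'$ and all values $w_s(v)$ independently and uniformly in $\mathbb Z_q$. Put
$$f(i)=b+\sum_s w_s(i_s),\qquad g(j)=b'+\sum_s w_s(j_s).$$
The sum $f(i)+g(j)$ is the same at all occurrences of a variable $a$.

Let $\Delta=8(1+n^N/q)$. Set variables to zero in three rounds.

1. Keep $x_i$ only if $f(i)\in D$, keep $y_j$ only if $g(j)\in D$, and keep $a$ only if $(f(i)+g(j))/2\in D$. Every remaining term has $f(i)=g(j)$.
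2. Remove $x_i$ if its fiber under $f$ has more than $\Delta$ elements. Do the same for $y_j$ and $g$.
3. Remove every $a$ that still occurs more than once.

After absorbing signs, we have a mask $G$ with at most $\Delta$ entries in each row and column.

Fix $(i,j)$. The event $f(i)=g(j)\in D$ has probability $|D|/q^2$ and is independent of the $w_s$. For $i'\ne i$, the event $f(i')=f(i)$ depends only on the $w_s$ and has probability $1/q$. The same holds for $g$.

Condition on $f(i)=g(j)\in D$. Another occurrence $(i',j')$ of the same variable survives round 1 only if $f(i')=f(i)$. The total probability of this is less than $1/2$. By Markov's inequality, each of the two fibers is too large with probability at most $1/8$. So $(i,j)$ survives with conditional probability at least $1/4$.

Some choice therefore has $|G|\ge n^{2N}|D|/(4q^2)$. Since $\Delta\le16(n/2)^N$, Lemma 6 gives
$$\phi(S_n^\pm)^N\ge2^{-o(N)}(n^2/2)^N(n/2)^{(t-2)N}.$$
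Take $N$th roots and let $N\to\infty$. ∎

By Theorem 1 and Lemma 7, the value of two half-size blocks lies, up to lower-order terms, between those of the triangle and the symmetric matrix. We next show that the latter two values differ.

A symmetric matrix degenerates to a triangle in every ordering of its indices. The expensive part of a power of the triangle uses only a small fraction of its rows or columns. Different orderings can therefore be packed side by side. Below, $H_2$ denotes binary entropy in bits.

**Lemma 8.** *Let $n=2h$, and suppose $0<\eta_0<1/2$ satisfies*
$$2^{H_2(\eta_0)}<2^{t-1}-h^{1-t}.\tag{11}$$
*Then*
$$\phi(S_n^\pm)\ge\exp\!\Big(\tfrac12\big(1-\max\{\alpha,\beta\}\big)\eta_0^2\Big)\,\phi(U_n).$$

*Proof.* **Locating the expensive part.** Label the first half of the indices by $0$ and the second by $1$. Each entry of $U_n$ then has kind $00$, $01$ or $11$.

Partition the mask of $U_n^{\otimes N}$ according to the frequencies $\mu=(\mu_{00},\mu_{01},\mu_{11})$ of these kinds. There are at most $(N+1)^2$ parts, so one part $T_\mu$ satisfies
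$$\phi(T_\mu)\ge\phi(U_n)^N/(N+1)^2 .\tag{12}$$

Write $\eta=\mu_{01}$ and $\lambda=\phi(U_h)$. A square is covered by two triangles, so $h^t\le2\lambda$. The tensor $T_\mu$ is a sum of at most $\binom N{\eta N}2^{(1-\eta)N}$ copies of $U_h^{\otimes(1-\eta)N}\otimes\langle h,h,1\rangle^{\otimes\eta N}$. Hence
$$\phi(T_\mu)\le\big(2\lambda\cdot2^{H_2(\eta)}\big)^N .$$

On the other hand, $U_h\otimes\langle2,2,1\rangle$ is $U_n$ with $h$ additional entries. Therefore
$$\phi(U_n)\ge2^t\lambda-h\ge2\lambda\,(2^{t-1}-h^{1-t}).$$
Together with (11) and (12), these bounds force $\eta>\eta_0$ for all large $N$.

**Few rows or few columns are used.** The frequency of label $0$ in a row index is $\mu_{00}+\eta$. The frequency of label $1$ in a column index is $\mu_{11}+\eta$. These sum to $1+\eta$, so one of them exceeds $(1+\eta_0)/2$. Suppose first that the row frequency does.

Let $\Omega\subset\{0,1\}^N$ be the set of words with $(\mu_{00}+\eta)N$ zeros. Every row of $T_\mu$ has its label word in $\Omega$. Hoeffding's inequality gives
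$$|\Omega|\le2^N\exp(-\eta_0^2N/2).$$

For $\Omega'\subset\Omega$, let $T_\mu[\Omega']$ retain the rows whose label word lies in $\Omega'$. Suppose $|\Omega'|\ge|\Omega|/2$. Then $N+1$ random coordinate permutations of $\Omega'$ miss a given word of $\Omega$ with probability at most $2^{-N-1}$, so some choice of them covers $\Omega$. Since $T_\mu$ is invariant under coordinate permutations,
$$\phi(T_\mu[\Omega'])\ge\phi(T_\mu)/(N+1).\tag{13}$$
This is the usual way of repairing holes; compare [21].

**Packing.** Let $K=\lceil2^{N-1}/|\Omega|\rceil$. We choose words $z_1,\dots,z_K$ and subsets $\Omega_k\subset\Omega$ with $|\Omega_k|\ge|\Omega|/2$ such that the translates $z_k+\Omega_k$, taken modulo $2$, are disjoint.

This can be done greedily. Before each step fewer than $2^{N-1}$ words are occupied, so some translate of $\Omega$ has at least half of its words free.

The substitution
$$y_j\mapsto\varepsilon^{-j}y_j,\qquad a_{ij}\mapsto\varepsilon^{j}a_{ij}\quad(i\le j)$$
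degenerates $S_n^\pm$ to $U_n$ *without touching the $x$-variables*. Relabeling indices preserves $S_n^\pm$ up to signs of the $a$-variables. So the same degeneration is available when the two halves are listed in the opposite order.

Now $(S_n^\pm)^{\otimes N}\otimes\langle1,K,1\rangle$ consists of $K$ copies of $(S_n^\pm)^{\otimes N}$ that share only their $x$-variables. In copy $k$, degenerate each factor to a triangle, exchanging the halves in the factors where $z_k$ has a $1$. Then set $a$-variables to zero to leave a copy of $T_\mu[\Omega_k]$.

The $x$-variables used by this copy have label words in $z_k+\Omega_k$. The $K$ resulting tensors therefore form a direct sum. By (12) and (13),
$$\phi(S_n^\pm)^N K^\beta\ge K\,\phi(U_n)^N/(N+1)^3 .$$

If instead the column frequency is large, use $x_i\mapsto\varepsilon^ix_i$ and $a_{ij}\mapsto\varepsilon^{-i}a_{ij}$, which leaves $y$ untouched. The same argument with $\langle K,1,1\rangle$ gives this inequality with $\alpha$ in place of $\beta$.

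In both cases $K\ge\frac12\exp(\eta_0^2N/2)$. Take $N$th roots and let $N\to\infty$. ∎

## 7. Results

*Proof of Theorem 3.* By (F1), choose a spectral point $\phi_n$ attaining $\widetilde R(T_{\mathtt{ug}}(n))$. Write $\alpha_n,\beta_n,\nu_n$ for its exponents and $t_n=\alpha_n+\beta_n$.

Every spectral point satisfies $n^t/2\le\phi(U_n)\le n^t$. Hence
$$n^\omega/2\le\widetilde R(T_{\mathtt{ug}}(n))\le n^{\alpha_n+\beta_n+\nu_n}\le n^\omega .$$
So every limit point of $(\alpha_n,\beta_n,\nu_n)$ has coordinate sum $\omega$. By (1), each coordinate $p$ of such a limit point satisfies
$$\omega+(k-1)p\le1+k+\frac1{4k}\qquad(k\ge1/2).\tag{14}$$

(a) Suppose $\omega>2$. Letting $k\to\infty$ in (14) excludes $p=1$. By compactness, $\limsup_n\max\{\alpha_n,\beta_n\}<1$. Also $\liminf_n t_n\ge\omega-1>1$.

Choose $\eta_0\in(0,1/2)$ with $H_2(\eta_0)<\omega-2$. For large $n$, Lemma 8 applies to $\phi_n$ at the even size $2\lfloor n/2\rfloor$, and its factor is bounded away from $1$.

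Removing one column of $U_n$ when $n$ is odd changes its value by at most $n$. So does removing the diagonal of $S_n^-$. Both changes are $o(\phi_n(U_n))$, because $\phi_n(U_n)\ge n^{t_n}/2$. Multiplying by $n^{\nu_n}$ and using $\widetilde R\ge\phi_n$ proves (a).

(b) Suppose $\omega=9/4$. Then (14) is an equality at $k=1$, and differentiating there gives $p=3/4$. Hence $(\alpha_n,\beta_n,\nu_n)\to(3/4,3/4,3/4)$. By (2),
$$\gamma_{\mathtt{ug}}(n)\le2(n/2+1)^{t_n}n^{\nu_n-\omega}\le2^{1-t_n}(1+2/n)^2\longrightarrow1/\sqrt2 .$$

Since $H_2(0.11)<0.49992$, we may now take $\eta_0=0.11$ in Lemma 8. Its factor tends to $\exp(0.11^2/8)>1.0015$.

Finally, (F1) provides a spectral point with exponent sum $9/4$. By (14), all its exponents equal $3/4$. Applying (10) and Lemma 7 to this point gives the remaining bounds. ∎

**Border rank.** For even $n$, Theorem 1 gives
$$\underline R(T_{\mathtt{ug}}(n))\le4\,\underline R(\langle n/2,n/2,n/2\rangle)+n^2/2 .\tag{15}$$
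With Strassen's algorithm for the half-size products and $n$ a power of two, the constant is $4/7\approx0.571$. The constant in [7] is $22/37\approx0.595$. The schemes of [7] are exact and ours is approximate, so this improves the bound on border rank only.

The saving also holds against the best possible approximate algorithms. Put $r_k=\underline R(\langle2^k,2^k,2^k\rangle)$. Since $r_k^{1/k}\to2^\omega$, we have $\liminf_k r_{k-1}/r_k\le2^{-\omega}$. For $\omega>2$, inequality (15) therefore yields
$$\liminf_{n\to\infty}\frac{\underline R(T_{\mathtt{ug}}(n))}{\underline R(\langle n,n,n\rangle)}\le2^{2-\omega}<1 .$$

**Small sizes.** Substituting known rank bounds for rectangular products [22, 23] into (2) gives $6+11=17$, $14+20=34$ and $25+36=61$ for $n=3,4,5$. The exact ranks found by search in [7] are $17$, $34$ and $63$.

**Other formats.** Computing the upper triangle of a general product, the bilinear format $\mathtt{gt}$ of [7], is a permutation of $T_{\mathtt{ug}}$. It has the same border rank and asymptotic rank. For two triangular operands and $\omega>2$, equation (3) gives $\gamma_{\mathtt{uu}}(n)\le2^{1-\omega}+o(1)$. This is about $0.420$ at $\omega=9/4$.

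We do not compare with the recursive constants listed in [7] for symmetric operands. Those schemes identify the entries in positions $(i,j)$ and $(j,i)$, whereas the blocks of a symmetric matrix satisfy $A_{ji}=A_{ij}^{\mathsf T}$.

## 8. Discussion

The number of free entries does not determine the cost of a structured product. Triangular and symmetric matrices have the same dimension, yet their products have different asymptotic ranks for large $n$ whenever $\omega>2$.

The main open problem is the exact triangular constant. At $\omega=9/4$ our bounds differ by less than nine percent. By Theorem 2(a), a one-sided reduction of a single triangle cannot improve the upper bound. An improvement would have to act on the columns of the general operand or work with tensor powers. Theorem 2(b) has the same scope and does not assert that $\gamma_{\mathtt{sg}}(n)\to1$. We have not tried to optimize the separation factor $1.0015$.

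The folding uses powers of $\varepsilon$ of order $n$ and is not proposed as a floating-point algorithm. Its agreement with the searched ranks $17$ and $34$ suggests asking when the two rectangular products in (2) can be turned into an exact scheme without additional multiplications.

## Appendix: Derivation of the Triangular Lower Bound

We prove (10). Let $\mu$ be a rational probability distribution on a mask $G$, with row marginal $\mu_1$ and column marginal $\mu_2$. Write $H$ for entropy in natural units.

For $N\mu$ integral, keep the entries of $G^N$ whose empirical distribution is $\mu$. Up to factors $e^{o(N)}$, there are $e^{NH(\mu)}$ such entries. Each nonempty row contains $e^{N(H(\mu)-H(\mu_1))}$ of them, and each nonempty column contains $e^{N(H(\mu)-H(\mu_2))}$. Lemma 6 and $N\to\infty$ give
$$\ln\phi(T_G)\ge(t-1)H(\mu)+(1-\beta)H(\mu_1)+(1-\alpha)H(\mu_2).\tag{16}$$
By continuity this holds for every distribution $\mu$ on $G$.

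Now let $\alpha=\beta=3/4$. Take a density $p$ on $0\le x\le y\le1$ with marginals $p_1,p_2$, all of finite differential entropy. Let $\mu$ be the distribution of $(\lceil nx\rceil,\lceil ny\rceil)$, which is supported on the triangle. Averaging a density over grid cells does not decrease its differential entropy. Hence (16) implies
$$\ln\phi(U_n)\ge\tfrac32\ln n-\tfrac14\,\mathbb E\ln\big(p^2p_1p_2\big).\tag{17}$$

To choose $p$, let $(\theta,\psi)$ have density
$$\frac{96}\pi\sin^2\theta\cos\theta\,\cos^2\psi\sin\psi\qquad\text{on }0\le\theta\le\psi\le\pi/2 .$$
Its marginals are $\frac{32}\pi\sin^2\theta\cos^4\theta$ and $\frac{32}\pi\sin^4\psi\cos^2\psi$, each with integral $1$.

Put $x=\xi(\theta)$ and $y=\xi(\psi)$, where
$$\xi(\theta)=\frac{16}\pi\int_0^\theta\sin^2s\,\cos^2s\,ds$$
is an increasing bijection from $[0,\pi/2]$ to $[0,1]$. Changing variables gives
$$p=\frac{3\pi}{8\cos\theta\sin\psi},\qquad p_1=2\cos^2\theta,\qquad p_2=2\sin^2\psi .$$

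Thus $p^2p_1p_2=(3\pi/4)^2$ is constant. The marginals are bounded, so their entropies are finite, and this identity shows that the entropy of $p$ is finite too. Substituting into (17) gives
$$\phi(U_n)\ge(3\pi/4)^{-1/2}\,n^{3/2}=\frac2{\sqrt{3\pi}}\,n^{3/2}.\qquad∎$$
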